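# Minimax Deconvolution of Bounded Variation Images in Generic Position

Claude

*Autonomous unpublished manuscript*

Abbreviated title: Deconvolution in Generic Position

**Abstract**

A bounded scene of bounded variation is sampled after a random rotation, zoom and translation. It is then blurred and contaminated by a Gaussian white noise. We give a closed formula for the minimax risk, up to logarithmic factors. The formula is an upper bound for every blur of gain at most one. In an explicit range of parameters, it is also a lower bound when the modulus of the transfer function is Lipschitz. For a blur of fixed width, it depends on the distribution of the values of the transfer function and not on the geometry of its zeros. This risk is reached by a cascade of wavelet thresholdings, analyzed with an oracle inequality that holds for any linear operator and any nonexpansive denoiser. In the same range, the simple zeros of a satellite blur cost only logarithmic factors compared with denoising. For this blur and sufficiently sparse scenes, a thresholding in any orthonormal basis loses a power of the signal to noise ratio.

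AMS Classifications: Primary: 62C20, 62G05. Secondary: 42C40, 94A08.

Keywords: Deconvolution, bounded variation, generic viewpoint, minimax risk, iterated thresholding.

## 1. Introduction

We study the restoration of an image $\theta$ of $N\times N$ pixels from

$$Y[n]=U\theta[n]+\nu[n], \tag{1.1}$$

where $U$ is a circular convolution with a known real kernel $u$, and $\nu$ is a Gaussian white noise of variance $\sigma^2$. Because of motion, defocus or diffraction, the transfer function $\widetilde u$ of a camera often has zeros. The question is how much these zeros cost when the image has edges.

The answer is known when $\widetilde u$ has no zero and decays like a power. Donoho [6] obtained nearly minimax estimators over Besov balls by thresholding, and del Álamo and Munk [5] treated bounded variation functions in any dimension. Kalifa and Mallat [14] studied satellite blurs, which vanish at the highest horizontal and vertical frequencies. They designed a mirror wavelet basis that nearly diagonalizes these operators.

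Kalifa and Mallat also found that the usual image model gives no useful answer for such blurs. Among images of amplitude $A$ and total variation $V\sim AN$, in pixel units, there is an oscillation along one row that $U$ annihilates. The minimax risk is therefore at least of order $VA$, however small the noise. To exclude this image, they bounded the variation of each row and each column.

That oscillation is difficult to recover because it is tuned to the sampling grid. We keep the bounded variation model and remove the tuning. The scene is arbitrary, and the camera is then given a random orientation, magnification and offset. This is a minimax version of the generic viewpoint assumption of computer vision [9].

Our main result, Theorem 4, identifies the resulting minimax risk, up to powers of $\log N$, as

$$\rho=\frac{V}{N^2}\sum_{\omega\in\Omega}\frac{1}{\langle\omega\rangle^{2}}\,\min\left(\frac{\sigma}{|\widetilde u(\omega)|},\ \frac{A}{\langle\omega\rangle}\right). \tag{1.2}$$

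Here $\Omega=(2\pi/N)\mathbb Z^2\cap(-\pi,\pi]^2$ and $\langle\omega\rangle=\max(|\omega|,1/N)$. We assume that $\sigma\le A\le V$ and $|\widetilde u|\le\widetilde u(0)=1$. The two-sided result holds if $|\widetilde u|$ has a Lipschitz constant $w\ge1$ and $(Aw)^3/\sigma^2\le V\le\sigma N^2/w^2$. The upper bound holds without these last two conditions, with logarithms of $AN/\sigma$.

No assumption is made on the zero set, which may contain points, lines, curves or open regions. For a blur of fixed width with simple zeros, (1.2) is $V\sigma$ up to logarithms. This is the risk of denoising without any blur [20]. For the satellite blur, when $AV\le\sigma^2N^2$, we also prove that a thresholding in an orthonormal basis cannot do better than $VA^{1/3}\sigma^{2/3}$, up to a logarithm.

The closest earlier phenomenon was found by Johnstone and Raimondo [13]. For a boxcar kernel of almost any width, the near zeros do not change the rate over Fourier hyperrectangles of low smoothness, although they do over ellipsoids. These sets are orthosymmetric in the basis that diagonalizes the blur, and linear estimators are nearly minimax over them. Formula (1.2) concerns a class with no such structure.

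Our estimator does not need a basis adapted both to the image and to the blur. It alternates between the Fourier basis and a fixed wavelet frame while the noise level decreases. A single Fourier step followed by a wavelet step was proposed in [17], and the use of a denoiser inside a restoration loop is the plug-and-play method [23]. Our recursion is a simplified form of the diffusion restoration scheme of Kawar, Elad, Ermon and Song [15]. Related schemes have been analyzed through contraction [3], convergence of the iterates [11], and restricted eigenvalue conditions [16]. For random Gaussian measurements, a link with the minimax denoising risk is developed in [8].

Section 2 bounds the risk of any linear inverse problem by the spectrum of a denoising error. Section 3 bounds this spectrum for a wavelet thresholding of an image in generic position. This is the main analytic step, since the error is a nonlinear function of an aliased image. Section 4 derives (1.2) and its consequences. The proofs are in the appendices.

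We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\sim b$ if also $b\lesssim a$. Throughout, $N$ is a power of 2 larger than an absolute constant.

## 2. From Inverse Problems to Denoising

In this section $U$ is any linear operator on $\mathbb R^d$. Let $\{e_k\}$ be an orthonormal basis of eigenvectors of $U^*U$. Set $\theta_k=\langle\theta,e_k\rangle$ and $\sigma_k=\sigma/\|Ue_k\|\in(0,\infty]$. For $\sigma_k<\infty$ the data provide

$$X_k=\frac{\langle Y,Ue_k\rangle}{\|Ue_k\|^2}=\theta_k+\sigma_kZ_k, \tag{2.3}$$

where the $Z_k$ are independent standard Gaussian variables. We denote by $P(\tau)$ the orthogonal projector on the span of $\{e_k:\sigma_k>\tau\}$. In particular $P(0)=Id$.

### 2.1. Cascade of Denoisers

For each $\tau>0$, let $D_\tau:\mathbb R^d\to\mathbb R^d$ be an estimator designed for a white noise of variance $\tau^2$. Its error is

$$\varepsilon_\tau=D_\tau(\theta+\tau W)-\theta, \tag{2.4}$$

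where $W$ is a standard Gaussian vector independent of $\theta$. We call $D_\tau$ *nonexpansive* if $\|D_\tau x-D_\tau x'\|\le\|x-x'\|$ for all $x,x'$. Soft thresholding and total variation denoising have this property.

Choose levels $0<\tau_0<\dots<\tau_L$ and start from $\hat\theta_{L+1}=0$. For $l=L,\dots,0$, draw new independent standard Gaussian variables $Z_{l,k}$ and set

$$\hat\theta_l=D_{\tau_l}(X^l),\qquad
\langle X^l,e_k\rangle=\begin{cases}X_k+(\tau_l^2-\sigma_k^2)^{1/2}Z_{l,k}&\text{if }\sigma_k\le\tau_l,\\ \langle\hat\theta_{l+1},e_k\rangle+\tau_lZ_{l,k}&\text{if }\sigma_k>\tau_l.\end{cases} \tag{2.5}$$

A coordinate is thus read from the data when it is accurate enough, and from the previous estimate otherwise. We call $\hat\theta_0$ the *cascade estimator*. It is randomized, and taking its conditional expectation given $Y$ can only decrease its risk.

**THEOREM 1.** *Suppose that each $D_{\tau_l}$ is nonexpansive, and set $\tau_{-1}=0$. For any $\theta$, deterministic or independent of the noise,*

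$$\big(\mathsf E\|\hat\theta_0-\theta\|^2\big)^{1/2}\le\sum_{l=0}^{L}\big(\mathsf E\|P(\tau_{l-1})\,\varepsilon_{\tau_l}\|^2\big)^{1/2}+\big(\mathsf E\|P(\tau_L)\theta\|^2\big)^{1/2}. \tag{2.6}$$

The proof is in Appendix A. No relation between $D_\tau$ and $U$ is required. The denoising error at a high noise level is large, but it counts only in the directions where the data are that noisy.

### 2.2. Arbitrary Priors

The same principle holds for the Bayes risk, without any Lipschitz condition. Let $\theta$ have a prior distribution $\pi$, and let $r(\pi)=\mathsf E\|\theta-\mathsf E\{\theta\mid Y\}\|^2$. The spectrum of the Bayes denoising error is

$$S_k(\tau)=\mathsf E\,\big|\theta_k-\mathsf E\{\theta_k\mid\theta+\tau W\}\big|^2 .$$

If the $\theta_k$ are independent, as in Wiener filtering, then $r(\pi)=\sum_kS_k(\sigma_k)$. An upper bound of nearly this form remains true under any dependence.

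**THEOREM 2.** *Suppose that $U$ is invertible, and let $\sigma_{\min}=\min_k\sigma_k$. For any prior with bounded support,*

$$r(\pi)\le2\sum_k\int_{\sigma_{\min}}^{\sqrt e\,\sigma_k}S_k(\tau)\,\frac{d\tau}{\tau}. \tag{2.7}$$

**COROLLARY 1.** *Let $U$ be a random circular convolution, known to the estimator and independent of the noise. Suppose that $|\widetilde u|\le1$ and that $\Pr\{|\widetilde u(\omega)|\le t\}\le Bt$ for all $\omega$ and all $t>0$. Let $\Theta$ be any compact set whose minimax risk in a white noise of variance $\tau^2$ is at most $M\tau^\alpha$ for all $\tau\ge\sigma$, with $\alpha<1$. Then*

$$\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathsf E\|\hat\theta-\theta\|^2\le\frac{2\sqrt e\,B}{1-\alpha}\,M\sigma^\alpha ,$$

*where the expectation includes the kernel.*

Both results are proved in Appendix B. Simple zeros at random locations thus preserve any denoising rate slower than $\sigma$, whatever the signal class. For a camera, however, the zeros are fixed relative to the sampling grid. The averaging must then come from the position of the scene.

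## 3. Images in Generic Position

### 3.1. From Scenes to Images

We identify the plane with $\mathbb C$ and measure lengths in pixels. Let $\mathcal F$ be the set of real functions $f$, supported in the disk $|y|\le N/8$, such that

$$\|f\|_\infty\le A\qquad\text{and}\qquad\int|\nabla f|\le V,$$

where $\nabla f$ is a measure. The position of the camera is a pair $(z,b)$ of independent random variables. The complex number $z$ is uniform on $1\le|z|\le2$ and defines a rotation and a zoom. The offset $b$ is uniform on $[0,1]^2$. Each pixel averages the scene:

$$\theta[n]=\int_Qf\big(z(n+b+x)\big)\,dx,\qquad Q=[-\tfrac12,\tfrac12]^2 . \tag{3.8}$$

The index $n$ runs over $\{-N/2,\dots,N/2-1\}^2$, and $\theta$ is extended periodically. As in [14], the blur in (1.1) acts on the discrete image.

The *minimax risk in generic position* is

$$r_n(\mathcal F)=\inf_{\hat\theta}\ \sup_{f\in\mathcal F}\ \mathsf E\|\hat\theta-\theta\|^2, \tag{3.9}$$

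where the expectation is over the noise and the position. No stochastic model is imposed on the scene. Our estimator does not use $(z,b)$, and our lower bounds on (3.9) hold even if $(z,b)$ is known.

We write $\widetilde h(\omega)=\sum_nh[n]e^{-i\omega\cdot n}$, so that $\|h\|^2=N^{-2}\sum_{\omega\in\Omega}|\widetilde h(\omega)|^2$.

### 3.2. Spectrum of the Thresholding Error

Our denoiser is a soft thresholding [7], translation invariant in the sense of [4], with the linear spline filters of Ron and Shen [19]:

$$m_0(t)=\cos^2(t/2),\qquad m_1(t)=\frac{i\sin t}{\sqrt2},\qquad m_2(t)=\sin^2(t/2).$$

They satisfy $|m_0|^2+|m_1|^2+|m_2|^2=1$. Let $2^J=N/4$, and define

$$\widetilde\phi_j(\omega)=\prod_{0\le q<j}m_0(2^q\omega_1)\,m_0(2^q\omega_2),\qquad
\widetilde\psi_{j,\alpha}(\omega)=m_{\alpha_1}(2^j\omega_1)\,m_{\alpha_2}(2^j\omega_2)\,\widetilde\phi_j(\omega).$$

The family $\mathcal G$ consists of the $\psi_{j,\alpha}$ for $0\le j<J$ and $\alpha\in\{0,1,2\}^2\setminus\{(0,0)\}$, which have scale $2^j$, and of $\phi_J$, which has scale $2^J$. By telescoping, $\sum_{\psi\in\mathcal G}|\widetilde\psi|^2=1$.

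The filter $\phi_j$ is a product of two tents $4^{-j}(2^j-|n|)_+$, and each $m_\alpha$ has coefficients of $\mathbf l^1$ norm at most 1. Hence a filter $\psi\in\mathcal G$ of scale $2^j$ is supported in $|n|_\infty<\min(2^{j+1},N/4)$, and

$$\|\psi\|_1\le1,\quad\|\psi\|\le2^{-j},\quad\|\nabla\psi\|_1\lesssim2^{-j},\quad|\widetilde\psi(\omega)|\lesssim\min\big(2^j\langle\omega\rangle,(2^j\langle\omega\rangle)^{-2}\big), \tag{3.10}$$

where $\nabla$ denotes first differences. With $\eta_T(x)=\operatorname{sign}(x)(|x|-T)_+$ and $\psi^*[n]=\psi[-n]$, we set

$$D_\tau x=\sum_{\psi\in\mathcal G}\psi^*\star\eta_{T_j}(\psi\star x),\qquad T_j=\tau\,2^{-j}\sqrt{8\log N}, \tag{3.11}$$

where $2^j$ is the scale of $\psi$. The map $x\mapsto(\psi\star x)_{\psi\in\mathcal G}$ is an isometry, so $D_\tau$ is nonexpansive.

**THEOREM 3.** *Suppose that $A\le V$ and $0<\tau\le2AN$. For every $f\in\mathcal F$ and every $\omega\in\Omega$, the error (2.4) of the denoiser (3.11) satisfies*

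$$\mathsf E|\widetilde\varepsilon_\tau(\omega)|^2\lesssim(\log N)^{3/2}\,\frac{V}{\langle\omega\rangle^2}\,\min\Big(\tau,\frac{A}{\langle\omega\rangle}\Big). \tag{3.12}$$

*Moreover*

$$\mathsf E|\widetilde\theta(\omega)|^2\lesssim(\log N)\,\frac{VA}{\langle\omega\rangle^3}. \tag{3.13}$$

The proof is in Appendix C. The usual analysis of thresholding bounds the sum of the left side of (3.12) over all frequencies. Theorem 3 bounds each frequency separately. On average over the position, no scene can concentrate the error near the zeros of the blur.

Averaged Fourier estimates such as (3.13) are classical in the study of lattice points; see for example [2]. The additional difficulty in (3.12) is that the function which is sampled itself depends on the position, through a nonlinearity.

## 4. Deconvolution of Images

From now on we suppose that

$$\sigma\le A\le V\qquad\text{and}\qquad|\widetilde u(\omega)|\le\widetilde u(0)=1 . \tag{4.14}$$

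We say that the blur has *width* $w\ge1$ if $|\widetilde u|$ is $w$-Lipschitz on $\Omega$, for the distance modulo $2\pi$. This holds whenever $\sum_n|n|\,|u[n]|\le w$.

### 4.1. Minimax Risk

The real Fourier basis diagonalizes $U^*U$, with noise levels $\sigma_\omega=\sigma/|\widetilde u(\omega)|$. We apply the cascade (2.5) with the denoisers (3.11) and with $\tau_l=2^l\sigma$. The last index $L$ is the smallest one such that $\tau_L\ge AN$. This estimator does not depend on $V$. With a fast Fourier transform and a filter bank, it requires $O(N^2\log N\,\log(AN/\sigma))$ operations.

**THEOREM 4.** *Assume (4.14), and let $\rho$ be given by (1.2).*

*(i) For every blur, the cascade estimator satisfies*

$$\sup_{f\in\mathcal F}\mathsf E\|\hat\theta_0-\theta\|^2\lesssim(\log N)^{3/2}\,\log^2(AN/\sigma)\ \rho . \tag{4.15}$$

*(ii) If $V\le\sigma N^2$, then $r_n(\mathcal F)\gtrsim V\sigma/\log N$ for every blur.*

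*(iii) If the blur has width $w$ and*

$$\frac{(Aw)^3}{\sigma^2}\le V\le\frac{\sigma N^2}{w^2}, \tag{4.16}$$

*then*

$$(\log N)^{-3}\rho\ \lesssim\ r_n(\mathcal F)\ \lesssim\ (\log N)^{7/2}\rho . \tag{4.17}$$

The proof is in Appendix D. The constants do not depend on the blur or on $w$. The lower bounds use a patch of random texture. The left inequality in (4.16) makes the patch large enough to resolve the variations of $\widetilde u$, and the right one lets it fit in the image. For fixed $w$, $A$ and $\sigma$, condition (4.16) allows any total variation between a constant and a constant times $N^2$.

We do not determine the exact power of $\log N$. We also do not claim that $\rho$ is a lower bound outside the range (4.16), except for the simple zeros treated next.

### 4.2. The Cost of Zeros

Let $\Lambda(t)=N^{-2}\,\#\{\omega\in\Omega:|\widetilde u(\omega)|\le t\}$. If the blur has width $w$, then $|\widetilde u|\ge1/2$ for $|\omega|\le1/(2w)$. Separating these frequencies from the others in (1.2) gives, with constants that depend on $w$,

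$$\rho\sim V\sigma\log N+V\int_\sigma^A\Lambda(\sigma/h)\,dh . \tag{4.18}$$

The blur now enters only through $\Lambda$. The shape, orientation and curvature of its zero set have disappeared.

The hyperbolic blurs of [14] satisfy

$$|\widetilde u(\omega)|\sim\Big(1-\frac{|\omega_1|}{\pi}\Big)^{p_1}\Big(1-\frac{|\omega_2|}{\pi}\Big)^{p_2},\qquad p_1,p_2\ge1, \tag{4.19}$$

and the satellite of that paper has $p_1=p_2=1$. With $p=\max(p_1,p_2)$, counting grid points in a strip and under a hyperbola gives

$$t^{1/p}\lesssim\Lambda(t)\lesssim t^{1/p}\log(2/t)+1/N\qquad\text{for }0<t\le1 . \tag{4.20}$$

We say that a blur has *simple zeros* if the upper bound in (4.20) holds with $p=1$. This includes the identity and the satellite blur. It also includes any fixed real $\mathbf C^1$ transfer function whose gradient does not vanish on its zero set.

In (4.19), (4.20) and the next corollary, constants may depend on $w$, on the orders, and on the constants in the hypotheses.

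**COROLLARY 2.** *Assume (4.14), for a blur of fixed width $w$. The following hold up to powers of $\log N$.*

*(i) If the blur has simple zeros, $A\le\sigma N$ and $V\le\sigma N^2$, then $r_n(\mathcal F)$ is of order $V\sigma$.*

*(ii) If the blur satisfies (4.19), and (4.16) holds, then $r_n(\mathcal F)$ is of order $VA\,(\sigma/A)^{1/\max(p_1,p_2)}$.*

Indeed, $A\le\sigma N$ in both cases. By the upper bound in (4.20), the integral in (4.18) is $\lesssim A(\sigma/A)^{1/p}\log^2N+A/N$, and $A/N\le\sigma$. Theorem 4(i) then gives both upper bounds. The first lower bound is Theorem 4(ii). The second follows from Theorem 4(iii), because (4.18) implies $\rho\gtrsim VA\,\Lambda(\sigma/A)$.

For a comparison with [14], take $A=C$, $V=CN$, $p_1=p_2=1$ and $N^{1/2}\le C/\sigma\le N$. Logarithms aside, the minimax risk over bounded variation images is at least $C^2N$. With a bound $C$ on the variation of each row and column, it is $C^2N(\sigma/C)^{1/2}$. In generic position, with no directional condition, it is $C^2N(\sigma/C)$.

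### 4.3. Diagonal Estimation

We now show that the cascade cannot be replaced by a thresholding in a well chosen basis. Let $\mathcal B=\{g_m\}$ be a real orthonormal basis. As in [14], each $g_m$ belongs either to the null space of $U$ or to its orthogonal complement. In the first case set $\sigma_m=\infty$. In the second, the deconvolved data give $\langle\theta,g_m\rangle$ with a Gaussian noise of variance

$$\sigma_m^2=\frac{\sigma^2}{N^2}\sum_{\widetilde u(\omega)\ne0}\frac{|\widetilde g_m(\omega)|^2}{|\widetilde u(\omega)|^2}\ \ge\ \sigma^2 .$$

The oracle risk in this basis is

$$r_{\mathcal B}(\theta)=\sum_m\min\big(\langle\theta,g_m\rangle^2,\sigma_m^2\big).$$

Consider any rule that returns a value between 0 and the noisy coefficient, and returns 0 if $\sigma_m=\infty$. This includes hard and soft thresholdings with arbitrary thresholds. With a fixed positive probability, the noise has a modulus above $\sigma_m$ and a sign opposite to that of the coefficient. The risk of such a rule is therefore $\gtrsim r_{\mathcal B}(\theta)$.

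**THEOREM 5.** *Assume (4.14) and $AV\le\sigma^2N^2$. For every blur and every such basis $\mathcal B$,*

$$\sup_{f\in\mathcal F}\mathsf E\,r_{\mathcal B}(\theta)\gtrsim\frac{V}{\log(2A/\sigma)}\ \sup_{0<t\le1}\min\Big(A\Lambda(t),\ \frac{\sigma\Lambda(t)^{1/2}}{t}\Big). \tag{4.21}$$

The proof is in Appendix E. For the satellite blur $\Lambda(t)\gtrsim t$, and the choice $t=(\sigma/A)^{2/3}$ gives the lower bound $VA^{1/3}\sigma^{2/3}/\log(2A/\sigma)$. The hypotheses of Theorem 5 imply $A\le\sigma N$ and $V\le\sigma N^2$, so the cascade reaches $V\sigma$ up to logarithms. Every such basis, including the mirror wavelet basis, thus loses a factor $(A/\sigma)^{1/3}$ up to logarithms. For $V=AN$ and $A/\sigma=N^{1/2}$, this factor is $N^{1/6}$.

## A. Proof of Theorem 1

By (2.3) and (2.5),

$$X^l=\theta+\tau_lW^l+P(\tau_l)(\hat\theta_{l+1}-\theta),$$

where $W^l$ is a standard Gaussian vector independent of $\theta$. The vectors $W^l$ are not mutually independent, and this is not needed. The vector $\varepsilon^l=D_{\tau_l}(\theta+\tau_lW^l)-\theta$ has the same law as $\varepsilon_{\tau_l}$. Since $D_{\tau_l}$ is nonexpansive,

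$$\|\hat\theta_l-\theta-\varepsilon^l\|\le\|P(\tau_l)(\hat\theta_{l+1}-\theta)\| .$$

Applying the projector $P(\tau_{l-1})$ gives

$$\|P(\tau_{l-1})(\hat\theta_l-\theta)\|\le\|P(\tau_{l-1})\varepsilon^l\|+\|P(\tau_l)(\hat\theta_{l+1}-\theta)\| .$$

These inequalities telescope to

$$\|\hat\theta_0-\theta\|\le\sum_{l=0}^L\|P(\tau_{l-1})\varepsilon^l\|+\|P(\tau_L)\theta\|,$$

and the Minkowski inequality proves (2.6).

## B. Proofs of Theorem 2 and Corollary 1

For $v\in[0,\infty)^d$, consider the observations $(v_k^{1/2}\theta_k+Z_k)_k$. Let $I(v)$ be their mutual information with $\theta$, and let $M_k(v)$ be the Bayes mean square error for $\theta_k$. Decreasing $v$ amounts to adding noise, so $I$ is nondecreasing and each $M_k$ is nonincreasing in every coordinate. We use the identity $\partial I/\partial v_k=M_k/2$, which holds for any prior with bounded support [10, 18].

Let $s_k=\sigma_k^{-2}$ and $\bar s=\max_ks_k$, so that $r(\pi)=\sum_kM_k(s)$. For $t\ge0$, let $t\mathbf 1=(t,\dots,t)$ and $t\wedge s=(\min(t,s_k))_k$. Set

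$$a_k(t)=M_k(t\wedge s),\qquad b_k(t)=M_k(t\mathbf 1).$$

Then $a_k\ge b_k$, and

$$0\le I(t\mathbf 1)-I(t\wedge s)=\frac12\int_0^tG,\qquad G(t)=\sum_{s_k\le t}b_k(t)-\sum_{s_k>t}\big(a_k(t)-b_k(t)\big).$$

The function $G$ vanishes near 0 and has a nonnegative primitive. An integration by parts gives $\int_0^{\bar s}G(t)\,dt/t\ge0$, which means

$$\sum_k\int_0^{s_k}(a_k-b_k)\,\frac{dt}t\le\sum_k\int_{s_k}^{\bar s}b_k\,\frac{dt}t . \tag{B.22}$$

Since $M_k(s)\le a_k(t)$ for all $t$,

$$M_k(s)\le\int_{s_k/e}^{s_k}a_k\,\frac{dt}t\le\int_{s_k/e}^{s_k}b_k\,\frac{dt}t+\int_0^{s_k}(a_k-b_k)\,\frac{dt}t .$$

Summing over $k$ and inserting (B.22) gives $r(\pi)\le\sum_k\int_{s_k/e}^{\bar s}b_k\,dt/t$. The substitution $t=\tau^{-2}$ proves (2.7).

For the corollary, $U$ is almost surely invertible, $\sigma_{\min}\ge\sigma$, and $\{e_k\}$ may be taken to be the real Fourier basis. We have $\Pr\{\sqrt e\,\sigma_k\ge\tau\}\le B\sqrt e\,\sigma/\tau$. For any prior on $\Theta$ and any $\tau\ge\sigma$, we also have $\sum_kS_k(\tau)\le M\tau^\alpha$. Averaging (2.7) over $U$ therefore bounds the Bayes risk by

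$$2\sqrt e\,BM\sigma\int_\sigma^\infty\tau^{\alpha-2}\,d\tau=\frac{2\sqrt e\,B}{1-\alpha}\,M\sigma^\alpha .$$

Since $\Theta$ is compact, the minimax risk is the supremum of the Bayes risks [24], which finishes the proof.

## C. Proof of Theorem 3

Write $z=e^\zeta$, where $\zeta=\zeta_1+i\zeta_2$ belongs to the cylinder $\mathbb C/2\pi i\mathbb Z$. The bias of the thresholding is controlled by the following lemma.

**LEMMA 1.** *Let $g(\zeta,y)$ be real and smooth for $|\zeta_1|\le1$ and $y\in\mathbb C$, and zero for $|y|\ge2N$. Suppose that*

$$\int\big(|g|+|\nabla_\zeta g|+|\nabla^2_\zeta g|\big)\,dy\le B\qquad\text{for all such }\zeta. \tag{C.23}$$

*Let $\chi$ be a $\mathbf C^2$ function with $\chi(0)=0$, $0\le\chi'\le1$, $\int|\chi''|\le2$ and $|\chi(g)|\le T$. Then the sequence $h[n]=\chi\big(g(\zeta,z(n+b))\big)$ on $\mathbb Z^2$ satisfies*

$$\mathsf E|\widetilde h(\omega)|^2\lesssim TB\,\langle\omega\rangle^{-2}\log N\qquad\text{for all }\omega\in\Omega .$$

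*Proof.* Let $H=\chi(g)$. Let $\kappa$ be a smooth function of $\zeta_1$ with values in $[0,1]$, compactly supported in $(-1,1)$ and equal to 1 on $[0,\log2]$. For any $\mathbf C^1$ function $\Phi$, an integration by parts in $\zeta$ gives

$$\iint\kappa\,\Phi'(g)\,|\nabla_\zeta g|^2\,d\zeta\,dy=-\iint\Phi(g)\operatorname{div}_\zeta(\kappa\nabla_\zeta g)\,d\zeta\,dy\lesssim B\sup|\Phi(g)| .$$

This device is also used to truncate functions with integrable second derivatives [21]. Take first $\Phi=\chi$ and use $\chi'^2\le\chi'$. Then take $\Phi(x)=\int_0^x|\chi''|$ and use the chain rule. We obtain

$$\iint\kappa\,|\nabla_\zeta H|^2\lesssim TB,\qquad\iint\kappa\,|\nabla^2_\zeta H|\lesssim B . \tag{C.24}$$

We also have $|H|\le\min(T,|g|)$ and $|\nabla_\zeta H|\le|\nabla_\zeta g|$.

For each $\zeta$, averaging over $b$ gives

$$0\le|z|^2\,\mathsf E_b|\widetilde h(\omega)|^2=\sum_{n\in\mathbb Z^2}e^{-i\omega\cdot n}\int H(\zeta,y)\,H(\zeta,y+e^\zeta n)\,dy .$$

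Since $dz=|z|^2d\zeta$, and $\kappa=1$ on the range of the zoom,

$$\mathsf E|\widetilde h(\omega)|^2\le\sum_{n}c(n)e^{-i\omega\cdot n},\qquad c(x)=\iint\kappa(\zeta)H(\zeta,y)H(\zeta,y+e^\zeta x)\,dy\,d\zeta . \tag{C.25}$$

Clearly $|c|\lesssim TB$, and $c(x)=0$ for $|x|\ge12N$. This proves the lemma for $\omega=0$.

For $x=e^\lambda\ne0$, a translation of $\zeta$ gives

$$c(e^\lambda)=\iint\kappa(\zeta-\lambda)\,H(\zeta-\lambda,y)\,H(\zeta-\lambda,y+e^\zeta)\,dy\,d\zeta .$$

Derivatives in $\lambda$ now act only on $\kappa$ and on the first argument of $H$. Differentiating once or twice produces three kinds of terms.

- If the two factors $H$ carry at most one derivative in total, we bound an undifferentiated factor by $T$ and use (C.23).
- If one factor $H$ carries two derivatives, we bound the other by $T$ and use the second estimate in (C.24).
- If each factor $H$ carries one derivative, we use the Cauchy–Schwarz inequality in $y$ and the first estimate in (C.24).

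Every term is thus $\lesssim TB$. Returning to the variable $x$ gives $|\nabla^2c(x)|\lesssim TB\,|x|^{-2}$.

The discrete Laplacian of $c$ therefore satisfies $|\Delta c(n)|\lesssim TB\,(1+|n|)^{-2}$, and so $\sum_n|\Delta c(n)|\lesssim TB\log N$. Its symbol has modulus $4-2\cos\omega_1-2\cos\omega_2\gtrsim|\omega|^2$. Together with (C.25), this proves the lemma. ∎

**Wavelet coefficients.** We may suppose that $f$ is smooth and supported in $|y|\le N/8+1$. Indeed, a mollification preserves the bounds $A$ and $V$, and the resulting images converge uniformly in $(z,b)$.

Let $\psi\in\mathcal G$ have scale $2^j$. The sequence $\psi\star\theta$ is supported inside one period, so it may be computed on $\mathbb Z^2$. By (3.8),

$$\psi\star\theta[n]=g(\zeta,z(n+b)),\qquad g(\zeta,y)=\int f(y+e^\zeta x)\,\Psi(x)\,dx,$$

where $\Psi(x)=\sum_q\psi[q]\mathbf 1_Q(x+q)$. By (3.10), $\Psi$ is supported in a disk of radius $O(2^j)$, with $\int|\Psi|\le1$ and $\int|\nabla\Psi|\lesssim2^{-j}$. In particular $|g|\le A$, and $g$ has the support required in Lemma 1.

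Let us verify (C.23) with $B\lesssim2^jV$. If $j<J$ then $\int\Psi=0$, and the bound on $\int|g|$ follows from $\|f(\cdot+x)-f\|_1\le|x|V$. If $j=J$, it follows from $\|f\|_1\lesssim NV$.

On $F(x)=f(y+e^\zeta x)$, the derivative in $\zeta_a$ acts as $v_a\cdot\nabla_x$, where $v_1(x)=x$ and $v_2(x)=ix$. Hence

$$\partial_ag=\int(v_a\cdot\nabla F)\,\Psi\,dx,\qquad\partial_a\partial_{a'}g=-\int(v_a\cdot\nabla F)\operatorname{div}(v_{a'}\Psi).$$

The measures $\Psi\,dx$ and $\operatorname{div}(v_{a'}\Psi)$ have a total mass $O(1)$. For each $x$ in their support, $\int|v_a\cdot\nabla F|\,dy\lesssim2^jV$. This proves (C.23).

**Bias.** The error decomposes as

$$\varepsilon_\tau=\sum_{\psi\in\mathcal G}\psi^*\star e_\psi,\qquad e_\psi=\eta_{T_j}(\psi\star\theta+\tau\,\psi\star W)-\psi\star\theta .$$

Set $x_n=\psi\star\theta[n]$ and $s=\tau\|\psi\|\le\tau2^{-j}$. Given the position, the mean of $e_\psi[n]$ is $-\chi(x_n)$, where

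$$\chi(x)=\mathsf E\,\max\big(-T_j,\min(x+sZ,T_j)\big)$$

and $Z$ is standard Gaussian. This function satisfies the hypotheses of Lemma 1 with $T=\min(T_j,A)$. The contribution of the bias to $\mathsf E|\widetilde e_\psi(\omega)|^2$ is therefore

$$\lesssim(\log N)^{3/2}\,V\min(\tau,A2^j)\,\langle\omega\rangle^{-2}. \tag{C.26}$$

**Variance.** Fix the position. Since $\eta_{T_j}$ is 1-Lipschitz, $\operatorname{Var}e_\psi[n]$ is at most $s^2$, and also at most $2x_n^2+2\,\mathsf E\,\eta_{T_j}(sZ)^2$. The Gaussian tail bound gives $\mathsf E\,\eta_{T_j}(sZ)^2\le2s^2e^{-T_j^2/2s^2}\le2s^2N^{-4}$. Hence

$$\operatorname{Var}e_\psi[n]\lesssim\min(s,A)\,|x_n|+s^2N^{-4}.$$

Each $e_\psi[n]$ is independent of all but $O(4^j)$ of the others, so $\operatorname{Var}\widetilde e_\psi(\omega)\lesssim4^j\sum_n\operatorname{Var}e_\psi[n]$. Moreover $\mathsf E_b\sum_n|x_n|\le\int|g|\,dy\lesssim2^jV$. The contribution of the variance is thus

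$$\lesssim4^jV\min(\tau,A2^j)+\tau^2N^{-2}\lesssim4^jV\min(\tau,A2^j), \tag{C.27}$$

where the last step uses $\tau\le2AN$ and $A\le V$.

**Sum over scales.** Let $\gamma_j=2^j\langle\omega\rangle$, and let $\mathcal R$ be the right side of (3.12). We have $\min(\tau,A2^j)\le\max(1,\gamma_j)\min(\tau,A/\langle\omega\rangle)$. So (C.26) and (C.27) give $\mathsf E|\widetilde e_\psi(\omega)|^2\lesssim\max(1,\gamma_j)^3\,\mathcal R$. By (3.10) and the Minkowski inequality,

$$\big(\mathsf E|\widetilde\varepsilon_\tau(\omega)|^2\big)^{1/2}\lesssim\mathcal R^{1/2}\sum_j\min(\gamma_j,\gamma_j^{-1/2})\lesssim\mathcal R^{1/2},$$

which proves (3.12).

For (3.13), write $\theta=\sum_\psi\psi^*\star\psi\star\theta$. Apply Lemma 1 with $\chi(x)=x$ and $T=A$, and sum over scales in the same way.

## D. Proof of Theorem 4

Let $\mu(\omega)=\min(\sigma_\omega,A/\langle\omega\rangle)$, so that $\rho=VN^{-2}\sum_\omega\mu(\omega)\langle\omega\rangle^{-2}$.

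**Upper bound.** If $\omega$ is retained by $P(\tau_{l-1})$, then $\tau_l\le2\sigma_\omega$. For $l=0$ this holds because $\sigma_\omega\ge\sigma$. By (3.12),

$$\mathsf E\|P(\tau_{l-1})\varepsilon_{\tau_l}\|^2\lesssim(\log N)^{3/2}\rho .$$

If $\sigma_\omega>\tau_L\ge AN$, then $\mu(\omega)=A/\langle\omega\rangle$. So (3.13) gives $\mathsf E\|P(\tau_L)\theta\|^2\lesssim\rho\log N$. Since $L+2\lesssim\log(AN/\sigma)$, Theorem 1 proves (4.15).

**Lower bounds.** They follow from the next lemma, which uses Assouad's method [1, 22].

**LEMMA 2.** *Let $0<\beta\le8$, $t>0$ and $\ell=\beta^{-1}(V/t)^{1/2}$. Suppose that $t\beta\lesssim A$, $t\lesssim V$ and $\ell\lesssim N$. Suppose also that either $t\le\sigma$, or the blur has width $w$ with $tw\lesssim\sigma\ell$. Then*

$$r_n(\mathcal F)\gtrsim\frac{Vt}{\beta^2N^2\log N}\ \#\Omega',\qquad\Omega'=\{\omega\in\Omega:\ |\omega|\le\beta,\ t|\widetilde u(\omega)|\le\sigma\}.$$

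*Proof.* We have $\beta\ell\gtrsim1$, hence $1\lesssim\ell\lesssim N$. Choose $R\sim\ell$ in $[R_0,N/8]$, where $R_0$ is a large absolute constant. Let $a=ct/\sqrt{\log N}$, where $c$ is a small constant, and let $v(y)=(1-|y|/R)_+$. Define

$$f_\xi(y)=\frac aR\,v(y)\,e^{i\xi\cdot y}\qquad\text{for }\xi\in\frac\pi R\,\mathbb Z^2,\quad|\xi|\le\beta+\frac\pi R .$$

List the real and imaginary parts of these functions as $f_1,\dots,f_M$, where $M\lesssim\beta^2R^2$. For independent uniform signs $\epsilon_q$, let $f^\epsilon=\sum_q\epsilon_qf_q$. This random scene does not depend on the position.

The exponentials are orthogonal on $[-R,R]^2$. Hence, for any real coefficients $c_q$,

$$\Big\|\sum_qc_qf_q\Big\|_{\mathbf L^2}\lesssim a\Big(\sum_qc_q^2\Big)^{1/2}. \tag{D.28}$$

In the same way $\|\nabla f^\epsilon\|_{\mathbf L^2}\lesssim a\beta M^{1/2}$, so $\int|\nabla f^\epsilon|\lesssim a\beta^2R^2\lesssim cV$.

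The function $f^\epsilon$ has a Lipschitz constant $O(N^2a/R)$. Hoeffding's inequality, on a grid of step $N^{-2}$, shows that with probability at least $3/4$

$$\|f^\epsilon\|_\infty\lesssim\frac aR\sqrt{M\log N}\lesssim c\,t\beta\lesssim cA .$$

For $c$ small enough, the set $E=\{\epsilon:f^\epsilon\in\mathcal F\}$ thus has a probability at least $3/4$.

Now fix $(z,b)$, and let $\theta_\xi$ and $\theta_q$ be the images of $f_\xi$ and $f_q$ under (3.8). This sampling map has a norm at most 1 from $\mathbf L^2$ to $\mathbf l^2$. By (D.28) and duality,

$$\sum_q\langle h,\theta_q\rangle^2\lesssim a^2\|h\|^2\qquad\text{for every real image }h. \tag{D.29}$$

Let $\omega\in\Omega'$, and let $\xi$ be a lattice point nearest to $\omega/\bar z$. Then $|\xi|\le\beta+\pi/R$, and $\omega'=\bar z\xi$ satisfies $|\omega'-\omega|\le2\pi/R$. We have

$$\theta_\xi[n]=\frac aR\,e^{i\omega'\cdot(n+b)}\,G[n],\qquad G[n]=\int_Qv\big(z(n+b+x)\big)\,e^{i\omega'\cdot x}\,dx .$$

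The sequence $G$ is bounded by 1, has $O(R^2)$ nonzero entries, and has first differences $O(1/R)$. Moreover

$$G[n]=v(z(n+b))\int_Qe^{i\omega'\cdot x}dx+O(1/R),$$

and the last integral is at least $1/4$ if $R_0$ is large. Therefore

$$\|\theta_\xi\|\sim a,\qquad\big\|\nabla\big(e^{-i\omega\cdot n}\theta_\xi[n]\big)\big\|\lesssim a/R .$$

If $t\le\sigma$, then $\|U\theta_\xi\|\lesssim a\lesssim c\sigma$. Otherwise, the Lipschitz condition and the Parseval formula give

$$\|U\theta_\xi\|\lesssim a|\widetilde u(\omega)|+aw/R\lesssim c\sigma .$$

For $c$ small enough, either the real or the imaginary part of $\theta_\xi$ is thus a vector $\theta_q$ with

$$\|\theta_q\|\gtrsim a,\qquad\|U\theta_q\|\le\sigma . \tag{D.30}$$

Each $\xi$ is selected by $O(N^2/R^2)$ frequencies $\omega$. So (D.30) holds for $\gtrsim R^2N^{-2}\,\#\Omega'$ indices $q$.

For such an index, flipping $\epsilon_q$ moves the mean of $Y$ by at most $2\sigma$, and it changes $\langle\theta,\theta_q\rangle$ by $2\|\theta_q\|^2$. The two laws of $Y$ have an overlap bounded from below. For any estimator, the sum of $\mathsf E\langle\hat\theta-\theta,\theta_q\rangle^2$ over the two sign vectors is therefore $\gtrsim a^4$. With probability at least $1/2$, both sign vectors belong to $E$. Summing over $q$ and using (D.29) gives

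$$\mathsf E\big\{\mathbf 1_E(\epsilon)\,\|\hat\theta-\theta\|^2\ \big|\ z,b\big\}\gtrsim a^2R^2N^{-2}\,\#\Omega' .$$

This holds for every position, and $a^2R^2\sim Vt/(\beta^2\log N)$. Averaging over $(z,b)$ proves the lemma. ∎

Statement (ii) is Lemma 2 with $t=\sigma$ and $\beta=5$, for which $\Omega'=\Omega$.

To prove (iii), observe that (4.16) implies $A/\sigma\le N^{2/3}$. The upper bound in (4.17) thus follows from (4.15).

For $|\omega|\le1/(2w)$ we have $\mu(\omega)\le2\sigma$. These frequencies contribute $O(V\sigma\log N)$ to $\rho$, which is $\lesssim r_n(\mathcal F)\log^2N$ by (ii).

Divide the other frequencies into the classes

$$\beta/2<|\omega|\le\beta,\qquad t\le\mu(\omega)<2t,$$

where $\beta$ and $t/\sigma$ are powers of 2. Since $\sigma/5\le\mu\le AN$, there are $O(\log^2N)$ nonempty classes. For each of them, $1/(2w)\le\beta\le8$, $t\ge\sigma/10$ and $t\beta\le2A$. By (4.16),

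$$t\le4Aw\le4V,\qquad\ell^2\lesssim\frac{Vw^2}{\sigma}\le N^2,\qquad\Big(\frac{tw}{\sigma\ell}\Big)^2=\frac{t\,(t\beta)^2w^2}{\sigma^2V}\lesssim\frac{(Aw)^3}{\sigma^2V}\le1 .$$

Lemma 2 applies, and the class is contained in $\Omega'$. Its contribution to $\rho$ is at most $8Vt\,\#\Omega'/(\beta^2N^2)$, which is $\lesssim r_n(\mathcal F)\log N$. Summing over the classes proves the lower bound in (4.17).

## E. Proof of Theorem 5

Let $r$ be the left side of (4.21), and let $\mathcal D=\{n:|n|\le N/32\}$. Set $h_{m,n}=\sigma_m/|g_m[n]|\in[\sigma,\infty]$. We first show that

$$\frac1{N^2}\sum_m\sum_{n\in\mathcal D}g_m[n]^2\,\mathbf 1\{h_{m,n}\ge h\}\lesssim\frac r{Vh}\qquad\text{for }\sigma\le h\le A . \tag{E.31}$$

Consider the disks of radius $1/8$ centered at the points of $\frac14\mathbb Z^2$ in $|y|\le N/8-1$. Their number is $S\sim N^2$. Let $M=\min(\lfloor V/h\rfloor,S)$. Since $1\le V/h\le N^2$, we have $M\sim V/h$.

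Divide the disks into $M$ groups of size $\sim S/M$. In each group, independently, choose one disk uniformly and give it the value $\pm h$ with a uniform sign. The resulting scene belongs to $\mathcal F$.

Fix the position and the index $m$. Then $\langle\theta,g_m\rangle=\sum_{q=1}^M\epsilon_qy_q$, where the signs $\epsilon_q$ and the variables $y_q$ are all independent. Each pixel $n\in\mathcal D$ entirely contains at least one disk, and we attach one such disk to it. With the value $h$, this disk produces the image $\pi h(64|z|^2)^{-1}\delta_n$.

Let $\Gamma$ be the sum of $y_q^2$ over the groups whose chosen disk is attached to a pixel $n\in\mathcal D$ with $h_{m,n}\ge h$. Then

$$\mathsf E\,\Gamma\sim\frac{Vh}{N^2}\sum_{n\in\mathcal D}g_m[n]^2\,\mathbf 1\{h_{m,n}\ge h\}\le\frac{VA}{N^2}\le\sigma_m^2 .$$

The variable $\Gamma$ is a sum of independent terms in $[0,\sigma_m^2]$, so $\mathsf E\,\Gamma^2\lesssim\sigma_m^2\,\mathsf E\,\Gamma$. The inequality $\min(x,K)\ge x-x^2/K$, with $K$ a large multiple of $\sigma_m^2$, gives $\mathsf E\min(\Gamma,\sigma_m^2)\gtrsim\mathsf E\,\Gamma$. This is also true if $\sigma_m=\infty$. The Paley–Zygmund inequality for the signs then gives

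$$\mathsf E\min\big(\langle\theta,g_m\rangle^2,\sigma_m^2\big)\gtrsim\mathsf E\min\Big(\sum_qy_q^2,\sigma_m^2\Big)\gtrsim\mathsf E\,\Gamma .$$

Summing over $m$ and averaging over the position proves (E.31).

Now fix $t$, and write $\Lambda=\Lambda(t)$. Let $P$ be the orthogonal projector on the frequencies where $|\widetilde u|\le t$. All its diagonal entries are equal to $\Lambda$. So, for each $n$,

$$\Lambda=\sum_mPg_m[n]\,g_m[n]=\sum_mPg_m[n]^2 .$$

Averaging the first identity over $\mathcal D$ gives

$$\Lambda\lesssim\frac1{N^2}\sum_m\sum_{n\in\mathcal D}|Pg_m[n]|\,|g_m[n]| . \tag{E.32}$$

By the Cauchy–Schwarz inequality and (E.31), the pairs with $h_{m,n}\ge A$ contribute $\lesssim(\Lambda r/(VA))^{1/2}$ to the right side.

For the other pairs $\sigma_m$ is finite, and

$$|Pg_m[n]|\le\Lambda^{1/2}\|Pg_m\|\le\Lambda^{1/2}\,t\,\sigma_m/\sigma .$$

Moreover $\sigma_m|g_m[n]|=h_{m,n}\,g_m[n]^2$. Group these pairs according to the dyadic size of $h_{m,n}\in[\sigma,A)$, and apply (E.31) to each group. Then (E.32) becomes

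$$\Lambda\lesssim\Big(\frac{\Lambda r}{VA}\Big)^{1/2}+\Lambda^{1/2}\,\frac{t\,r}{\sigma V}\,\log\frac{2A}\sigma .$$

One of the two terms on the right is $\gtrsim\Lambda$, which proves (4.21).

## REFERENCES

[1] P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris, Sér. I*, 296:1021–1024, 1983.

[2] L. Brandolini, S. Hofmann, and A. Iosevich. Sharp rate of average decay of the Fourier transform of a bounded set. *Geom. Funct. Anal.*, 13:671–680, 2003.

[3] H. Chung, B. Sim, and J. C. Ye. Come-closer-diffuse-faster: accelerating conditional diffusion models for inverse problems through stochastic contraction. arXiv:2112.05146, 2021.

[4] R. R. Coifman and D. L. Donoho. Translation-invariant de-noising. In *Wavelets and Statistics*, pages 125–150. Springer, 1995.

[5] M. del Álamo and A. Munk. Total variation multiscale estimators for linear inverse problems. arXiv:1905.08515, 2019.

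[6] D. L. Donoho. Nonlinear solution of linear inverse problems by wavelet-vaguelette decomposition. *Appl. Comput. Harmon. Anal.*, 2:101–126, 1995.

[7] D. L. Donoho and I. M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81:425–455, 1994.

[8] D. L. Donoho, I. M. Johnstone, and A. Montanari. Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. *IEEE Trans. Inform. Theory*, 59:3396–3433, 2013.

[9] W. T. Freeman. The generic viewpoint assumption in a framework for visual perception. *Nature*, 368:542–545, 1994.

[10] D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory*, 51:1261–1282, 2005.

[11] S. Hurault. Convergent plug-and-play image restoration with annealed noise levels. arXiv:2609.32393, 2026.

[12] J.-C. Hütter and P. Rigollet. Optimal rates for total variation denoising. In *Conference on Learning Theory*, 2016.

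[13] I. M. Johnstone and M. Raimondo. Periodic boxcar deconvolution and Diophantine approximation. *Ann. Statist.*, 32:1781–1804, 2004.

[14] J. Kalifa and S. Mallat. Thresholding estimators for linear inverse problems and deconvolutions. *Ann. Statist.*, 31:58–109, 2003.

[15] B. Kawar, M. Elad, S. Ermon, and J. Song. Denoising diffusion restoration models. arXiv:2201.11793, 2022.

[16] J. Liu, M. S. Asif, B. Wohlberg, and U. S. Kamilov. Recovery analysis for plug-and-play priors using the restricted eigenvalue condition. In *Advances in Neural Information Processing Systems*, 2021.

[17] R. Neelamani, H. Choi, and R. Baraniuk. ForWaRD: Fourier-wavelet regularized deconvolution for ill-conditioned systems. *IEEE Trans. Signal Process.*, 52:418–433, 2004.

[18] D. P. Palomar and S. Verdú. Gradient of mutual information in linear vector Gaussian channels. *IEEE Trans. Inform. Theory*, 52:141–154, 2006.

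[19] A. Ron and Z. Shen. Affine systems in $L_2(\mathbb R^d)$: the analysis of the analysis operator. *J. Funct. Anal.*, 148:408–447, 1997.

[20] V. Sadhanala, Y.-X. Wang, and R. J. Tibshirani. Total variation classes beyond 1d: minimax rates, and the limitations of linear smoothers. In *Advances in Neural Information Processing Systems*, 2016. For the corresponding upper bound, see [12].

[21] G. Savaré. On the regularity of the positive part of functions. *Nonlinear Anal.*, 27:1055–1074, 1996.

[22] A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

[23] S. V. Venkatakrishnan, C. A. Bouman, and B. Wohlberg. Plug-and-play priors for model based reconstruction. In *IEEE Global Conference on Signal and Information Processing*, 2013.

[24] A. Wald. *Statistical Decision Functions.* Wiley, 1950.
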